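# A short convergence proof for McCormick relaxations of discontinuous factorable functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Wechsung and Barton showed that, on intervals shrinking to a point, the minima of the McCormick relaxations of a lower semi-continuous factorable function converge to the function value at that point, provided that the interval bounds become tight. This theorem is proved here from the definitions by one induction and one chain of inequalities. The proof uses neither partition monotonicity, nor continuity of the relaxations, nor a limiting relaxation. Tightness is needed only for the lower bound of the last factor. Convergence of the lower bounds in a branch-and-bound algorithm follows directly under standard conditions on subdivision, deletion and selection. The upper bounds converge if selection is complete and nearly optimal feasible points can be found. Two examples show that the original branch-and-bound statements require hypotheses that are made explicit here.

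**Keywords** Global optimization · Discontinuous functions · McCormick relaxations · Interval arithmetic · Branch-and-bound

**Mathematics Subject Classification** 90C26 · 65G40 · 65K05

## 1 Introduction

Consider the nonconvex program

$$f^*=\inf_{\mathbf x\in D} f(\mathbf x), \tag{P}$$

where $X\subset\mathbb R^n$ is an interval, $D\subset X$ is nonempty and compact, and $f:X\to\mathbb R$ is built from finitely many sums, products and univariate functions. A branch-and-bound algorithm [2, 3] for (P) needs lower bounds on $f$ that become exact as the subintervals of $X$ shrink. One source of lower bounds is the convex relaxation of McCormick [5], whose behavior under subdivision was analyzed by Scott et al. [7] for continuous functions.

Wechsung and Barton [9] admitted discontinuous univariate functions, such as a step function. Their central result, [9, Theorem 8], states that the minima of the relaxations on nested intervals shrinking to $\mathbf x^*$ converge to $f(\mathbf x^*)$, provided that $f$ is lower semi-continuous and the interval bounds of all factors become tight. Their proof first estimates the relaxations at $\mathbf x^*$, by way of a limiting relaxation. It then carries this estimate over to the minimizers. The second step uses continuity of the relaxations and partition monotonicity, i.e., the fact that the relaxations improve when the interval shrinks. Partition monotonicity rests in turn on [7, Lemma 5] and on an additional assumption about the univariate relaxations.

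The observation of this note is that nothing has to be carried over. The last step of the construction truncates the relaxation at the interval bound, and it does so at every point. The minimum of the relaxation is therefore trapped between the interval lower bound and $f(\mathbf x^*)$. This gives the whole of [9, Theorem 8] under fewer hypotheses. No result of [7] or [9] is invoked.

The ingredients are known. The inequalities for products and compositions are McCormick's [5]. Reading his rules as minimization between the inner relaxations follows Tsoukalas and Mitsos [8]. That the truncated relaxations lie within the interval bounds is [7, Lemma 1]. The proof in [9] uses this fact, but only at $\mathbf x^*$, and it also contains the elementary step involving lower semi-continuity that appears below. Deducing convergence from vanishing overestimation is classical for interval methods [6]. More recently, Davarnia et al. [1] showed that lower semi-continuity is necessary for a lower bounding rule to be convergent. The tree arguments in Section 3 are those of Kőnig [4] and of Horst and Tuy [3]. What is offered here is the shorter route through these ingredients.

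Section 2 gives the construction and the complete proof of the main theorem. Section 3 derives its consequences for branch-and-bound, and Section 4 examines their hypotheses by example. Section 5 concludes. Appendix A shows that the tightness hypothesis is also necessary for a standard library of univariate functions, and Appendix B treats functions that are not lower semi-continuous.

**Notation** An *interval* in $\mathbb R^n$ is a product of $n$ nonempty compact real intervals. The median of three numbers is written $\operatorname{mid}$. The step function $\pi$ equals $0$ on $(-\infty,0]$ and $1$ on $(0,\infty)$. Results of [9] are numbered as in the authors' final manuscript.

## 2 Relaxations of factorable functions

In this section, the construction is recalled, its validity is checked, and the main theorem is deduced.

### 2.1 McCormick's construction

**Definition 1** [cf. 9, Definition 1] A function $\varphi:B\subset\mathbb R\to\mathbb R$ is *intrinsic* if it is supplied, for every interval $V\subset B$, with

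- an interval $\Phi(V)\supset\varphi(V)$, such that $V'\subset V$ implies $\Phi(V')\subset\Phi(V)$, and
- a convex function $\check\varphi$ and a concave function $\hat\varphi$ on $V$ with $\check\varphi\le\varphi\le\hat\varphi$.

**Definition 2** [cf. 9, Definition 2] A function $f:X\to\mathbb R$ is *factorable* if there are functions $v_1,\dots,v_m=f$ on $X$ such that $v_k(\mathbf x)=x_k$ for $k\le n$ and, for each $k>n$, one of the following holds with $i,j<k$:

(a) $v_k=v_i+v_j$;

(b) $v_k=v_iv_j$;

(c) $v_k=\varphi_k(v_i)$, where $\varphi_k$ is intrinsic.

No continuity is required. For the product rule, put $h_{a,b}(s,t)=bs+at-ab$, so that

$$st-h_{a,b}(s,t)=(s-a)(t-b). \tag{1}$$

**Definition 3** [cf. 7; 9, Definition 3] Let $Y=Y_1\times\dots\times Y_n\subset X$ be an interval and let $\mathbf x\in Y$. Intervals $V_k=[\underline v_k,\overline v_k]$, depending on $Y$, and $R_k=[u_k,o_k]$, depending on $Y$ and $\mathbf x$, are computed as follows. For $k\le n$, set $V_k=Y_k$ and $u_k=o_k=x_k$. For $k>n$, set

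$$u_k=\max\{p_k,\underline v_k\},\qquad o_k=\min\{q_k,\overline v_k\}, \tag{2}$$

where $V_k$, $p_k$ and $q_k$ depend on the case in Definition 2:

(a) $V_k=V_i+V_j$, $p_k=u_i+u_j$ and $q_k=o_i+o_j$.

(b) $V_k=\{st:s\in V_i,\ t\in V_j\}$ and

$$p_k=\max\Big\{\min_{R_i\times R_j}h_{\underline v_i,\underline v_j},\ \min_{R_i\times R_j}h_{\overline v_i,\overline v_j}\Big\},\qquad q_k=\min\Big\{\max_{R_i\times R_j}h_{\underline v_i,\overline v_j},\ \max_{R_i\times R_j}h_{\overline v_i,\underline v_j}\Big\}.$$

(c) $V_k=\Phi_k(V_i)$, $p_k=\check\varphi_k(\operatorname{mid}(u_i,o_i,z^{\min}))$ and $q_k=\hat\varphi_k(\operatorname{mid}(u_i,o_i,z^{\max}))$. Here $\check\varphi_k$ and $\hat\varphi_k$ are the relaxations on $V_i$, the point $z^{\min}$ minimizes $\check\varphi_k$, and $z^{\max}$ maximizes $\hat\varphi_k$.

The *interval lower bound*, the *McCormick convex relaxation* and the *lower bound* of $f$ on $Y$ are, respectively,

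$$\underline f(Y)=\underline v_m,\qquad \check f_Y(\mathbf x)=u_m,\qquad \beta(Y)=\inf_{\mathbf x\in Y}\check f_Y(\mathbf x).$$

Since $h_{a,b}$ is separable, expanding (b) gives the product formulas of [9]. The outer minimum in $q_k$ is misprinted there as a maximum, and Lemma 1 and Theorem 1 below hold with either reading.

The following standing assumption, which is also in force in [9], says only that the construction can be carried out.

**Assumption 1** In case (c), $V_i$ lies in the domain of $\varphi_k$, and $z^{\min}$ and $z^{\max}$ exist.

**Lemma 1** *For every interval $Y\subset X$, every $\mathbf x\in Y$ and every $k$, it holds that $v_k(\mathbf x)\in R_k\subset V_k$. In particular,*

$$\underline f(Y)\le\check f_Y(\mathbf x)\le f(\mathbf x). \tag{3}$$

*Proof* The claim is clear for $k\le n$. Let $k>n$ and suppose that it holds for smaller indices. Take any $s\in R_i\subset V_i$ and, in cases (a) and (b), any $t\in R_j\subset V_j$. Let $w$ be $s+t$, $st$ or $\varphi_k(s)$, according to the case. Then $w\in V_k$ by the definition of $V_k$.

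Moreover, $p_k\le w\le q_k$. In case (a), this is immediate. In case (b), the right side of (1) is nonnegative for the two corners $(a,b)$ used in $p_k$ and nonpositive for the two used in $q_k$. In case (c), $\operatorname{mid}(u_i,o_i,z^{\min})$ is the point of $R_i$ nearest to $z^{\min}$, so it lies between $z^{\min}$ and $s$. Convexity of $\check\varphi_k$ gives

$$p_k\le\max\{\check\varphi_k(z^{\min}),\check\varphi_k(s)\}=\check\varphi_k(s)\le w,$$

and $w\le q_k$ follows symmetrically.

By (2), $w\in[p_k,q_k]\cap V_k=R_k$. The choice $s=v_i(\mathbf x)$, $t=v_j(\mathbf x)$ completes the induction. □

### 2.2 Relaxations on shrinking intervals

**Theorem 1** *Let $f$ be factorable and lower semi-continuous at $\mathbf x^*\in X$. Let $X^l\subset X$ be intervals that contain $\mathbf x^*$ and whose diameters tend to zero. Suppose that*

$$\inf_{X^l}f-\underline f(X^l)\to0. \tag{T}$$

*Then $\underline f(X^l)\to f(\mathbf x^*)$ and $\beta(X^l)\to f(\mathbf x^*)$. In particular, if $\mathbf x^l_{\min}$ minimizes $\check f_{X^l}$ on $X^l$, then $\check f_{X^l}(\mathbf x^l_{\min})\to f(\mathbf x^*)$.*

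*Proof* Taking infima over $X^l$ in (3) gives

$$\underline f(X^l)\le\beta(X^l)\le\inf_{X^l}f\le f(\mathbf x^*). \tag{4}$$

The third term tends to $f(\mathbf x^*)$ by lower semi-continuity. By (T), so does the first, and hence so does the second. □

*Remark 1* Theorem 1 contains [9, Theorem 8]. Nested intervals converging to $[\mathbf x^*,\mathbf x^*]$ contain $\mathbf x^*$ and have diameters tending to zero. Furthermore, [9, Assumption 4] requires both interval bounds of every factor to have the same limits as the infimum and supremum of that factor. Condition (T) is this requirement for the lower bound of the last factor alone. Nestedness is not needed here. Neither are [9, Assumptions 2 and 3], which ask the univariate relaxations to be continuous and to improve on smaller intervals.

*Remark 2* Convexity and continuity of $\check f_Y$ play no role above, but both are quickly verified (cf. [8]). Suppose that $u_i$ is convex and $o_i$ is concave in $\mathbf x$ for all $i<k$. Then

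$$\lambda R_i(\mathbf x)+(1-\lambda)R_i(\mathbf y)\subset R_i(\lambda\mathbf x+(1-\lambda)\mathbf y),\qquad \lambda\in[0,1].$$

Hence the minimum of a fixed convex function over $R_i(\mathbf x)$, or over $R_i(\mathbf x)\times R_j(\mathbf x)$, is convex in $\mathbf x$. Each $u_k$ is a maximum of such minima and a constant, since the proof of Lemma 1 shows that $p_k=\min_{R_i}\check\varphi_k$ in case (c). Thus $u_k$ is convex and, symmetrically, $o_k$ is concave. If the univariate relaxations are continuous, then Definition 3 composes only continuous maps, so $\check f_Y$ is continuous and attains its minimum.

## 3 Branch-and-bound for factorable optimization

In this section, the branch-and-bound conclusions of [9, Theorems 9–12] are derived from Theorem 1, without appeal to the convergence theorems of [2, 3]. Differences in the hypotheses are recorded in Remark 4.

The algorithm keeps a finite list of intervals, called *nodes*, which initially contains only $X$. Iteration $k$ has three steps.

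1. The bound $\beta$ is computed for the new nodes, and $f$ is evaluated at finitely many points of $D$. The least value found so far is $\alpha_k=f(\mathbf x^k)$, with $\alpha_k=+\infty$ if there is none.
2. All nodes $Y$ with $\beta(Y)\ge\alpha_k$ are deleted. Nodes disjoint from $D$ may also be deleted. If the list is empty, the algorithm stops. Otherwise, $\beta_k$ denotes the least lower bound in the list.
3. At least one node is *subdivided*, i.e., replaced by finitely many subintervals that cover it, called its *children*.

Every $\mathbf y\in D$ lies either in a listed node, so that $f(\mathbf y)\ge\beta_k$, or in a node deleted because of its bound, so that $f(\mathbf y)\ge\alpha_k$. Thus $\alpha_k=f^*$ if the algorithm stops. Otherwise $\beta_k<\alpha_k$, and therefore

$$\beta_k\le f^*\le\alpha_k. \tag{5}$$

From now on the algorithm is supposed not to stop, and $\alpha=\lim_k\alpha_k$.

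**Definition 4** [cf. 2, 3] A *branch* is an infinite sequence of nodes $Z^l$, each a child of the previous one.

- Subdivision is *exhaustive* if every branch shrinks to a point.
- Deletion by infeasibility is *certain in the limit* if the intersection of every branch meets $D$.
- Selection is *bound improving* if, for infinitely many $k$, a node attaining $\beta_k$ is subdivided in iteration $k$.
- Selection is *complete* if $f\ge\alpha$ on $Y\cap D$ for every node $Y$ that stays in the list forever.
- Bounding is *consistent* if $\alpha_{k_l}-\beta(Z^l)\to0$ on every branch, where $k_l$ is the iteration in which $Z^l$ is subdivided.

**Assumption 2** The function $f$ is factorable and lower semi-continuous, (T) holds on every branch, subdivision is exhaustive, and deletion by infeasibility is certain in the limit.

By Theorem 1, the first three conditions imply that every branch shrinks to a point $\mathbf z$ with

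$$\lim_l\underline f(Z^l)=\lim_l\beta(Z^l)=f(\mathbf z). \tag{6}$$

This is the strong consistency asserted in [9, Theorem 9]. The fourth condition adds that $\mathbf z\in D$.

**Lemma 2** *Suppose that Assumption 2 holds. Let $Y^q$ be distinct nodes, and let $\mathbf y^q\in Y^q$ converge to $\mathbf y$. Then $\mathbf y\in D$ and $f(\mathbf y)\le\limsup_q\beta(Y^q)$.*

*Proof* Starting at $X$, repeatedly choose a child that has infinitely many $Y^q$ among its descendants. This yields a branch $Z^l$. Each $Z^l$ is closed and contains $\mathbf y^q$ for infinitely many $q$. Hence the branch shrinks to $\mathbf y$, and $\mathbf y\in D$.

The three rules for $V_k$ preserve inclusion, so $Y^q\subset Z^l$ implies $\underline f(Z^l)\le\underline f(Y^q)\le\beta(Y^q)$. Therefore $\underline f(Z^l)\le\limsup_q\beta(Y^q)$ for every $l$, and (6) gives the claim. □

**Theorem 2** [cf. 9, Theorem 10] *Suppose that Assumption 2 holds and that selection is bound improving. Then $\beta_k\to f^*$. Suppose further that, for each $k$, $\mathbf y^k$ lies in a listed node that attains $\beta_k$ and is eventually subdivided or deleted. Then every accumulation point of $\{\mathbf y^k\}$ solves* (P).

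*Proof* Fix $c<f^*$. By Lemma 2 and compactness of $X$, only finitely many nodes satisfy $\beta(Y)\le c$. From some iteration on, none of them enters or leaves the list. If one of them remained in the list, the next bound improving iteration would subdivide a node with $\beta(Y)\le c$, which is a contradiction. Thus $c<\beta_k\le f^*$ for all large $k$.

Each node supplies $\mathbf y^k$ for only finitely many $k$. An accumulation point $\mathbf y$ is therefore a limit of points from distinct nodes. Lemma 2 and (5) give $\mathbf y\in D$ and $f(\mathbf y)\le f^*$. □

In particular, if a node attaining $\beta_k$ is subdivided in every iteration, then $\mathbf y^k$ may be taken to be the minimizer of the relaxation on that node.

For the upper bounds, it must be possible to find nearly optimal points.

**Assumption 3** For every $c>f^*$, there are $\mathbf y\in D$ with $f(\mathbf y)<c$ and a neighborhood $N$ of $\mathbf y$ with the following property. Whenever a node $Y$ with $\mathbf y\in Y\subset N$ is bounded in Step 1, a feasible point with value less than $c$ is found.

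*Remark 3* In [9], the upper bound of a node is the value of $f$ at one of its feasible points. In addition, [9, Assumption 5] provides a cone $C$ and an open ball $U$ such that $C\cap U\cap D$ has nonzero volume and $f<c$ on this set. The proof of [9, Theorem 11] takes nonzero volume to mean that the set has an interior point. Assumption 3 then holds with $\mathbf y$ equal to that point. If $C$ is convex, positive Lebesgue measure is enough. In that case the boundary of $C$ is a null set, so one can take $N=U\cap\operatorname{int}C$ and any $\mathbf y\in N\cap D$.

**Theorem 3** [cf. 9, Theorems 11 and 12] *Suppose that $f$ is factorable and lower semi-continuous and that selection is complete.*

(i) *If Assumptions 2 and 3 hold, then bounding is consistent.*

(ii) *If bounding is consistent, then $\alpha_k\to f^*$ and every accumulation point of $\{\mathbf x^k\}$ solves* (P).

*Proof* First, every $\mathbf y\in D$ with $f(\mathbf y)<\alpha$ lies in all nodes of some branch. Indeed, a node $Y$ containing $\mathbf y$ is never deleted, because it meets $D$ and $\beta(Y)\le f(\mathbf y)<\alpha_k$ for all $k$. By completeness, it does not stay in the list forever. So it is subdivided, and one of its children contains $\mathbf y$.

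(i) Suppose that $f^*<c<\alpha$ for some $c$, and take $\mathbf y$ and $N$ from Assumption 3. A branch containing $\mathbf y$ eventually lies in $N$. This gives $\alpha<c$, a contradiction, so $\alpha=f^*$. Now let $Z^l$ be any branch, with limit point $\mathbf z\in D$. By (6),

$$0<\alpha_{k_l}-\beta(Z^l)\to f^*-f(\mathbf z)\le0,$$

so the limit is zero.

(ii) Suppose that some $\mathbf y\in D$ has $f(\mathbf y)<\alpha$. On a branch containing $\mathbf y$, it holds that $\alpha_{k_l}-\beta(Z^l)\ge\alpha-f(\mathbf y)>0$, contrary to consistency. Hence $\alpha=f^*$. An accumulation point $\mathbf x$ of $\{\mathbf x^k\}$ lies in the closed set $D$, and $f(\mathbf x)\le\alpha$ by lower semi-continuity. □

Under Assumptions 2 and 3, a selection rule that is both bound improving and complete thus gives $\alpha_k-\beta_k\to0$. Any positive absolute tolerance is then met after finitely many iterations. One such rule alternates between a node with the least bound and an oldest node.

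*Remark 4* Some hypotheses above are absent from the corresponding statements in [9]. The statement of [9, Theorem 11] mentions no selection rule, and Example 1 shows that one is needed. It also mentions no deletion rule, but certainty in the limit is automatic if every retained node supplies a feasible point. The statement of [9, Theorem 10] does not say which node supplies $\mathbf y^k$ in case of a tie, and it asks only that $f$ attain its minimum on $D$. Examples 1 and 2 show that it needs qualification in both respects. None of this affects the main theorem.

## 4 Examples

In both examples, $\Phi(V)$ is the smallest interval containing $\varphi(V)$.

*Example 1* Let $X=D=[-1,2]$ and $f(x)=\pi(x)+x^2$, with the square treated as an intrinsic function. Then $f$ is lower semi-continuous and $f^*=f(0)=0$. The bounds of the two summands are exact, and those of the sum err by at most the oscillation of $x^2$. Hence [9, Assumption 4] holds. So does [9, Assumption 5], with the cone $(-\infty,0]$.

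Evaluate $f$ at the midpoint of each node. Split $X$ at $0$, and afterwards always bisect the node of the form $[0,b]$. By (4), $\beta([-1,0])=\beta([0,b])=0$. The nodes $[b/2,b]$ have $\beta>1$ and are deleted. Subdivision is exhaustive and every iteration is bound improving. Nevertheless, $\alpha_k=f(-1/2)=1/4$ from the second iteration on, so bounding is not consistent. Completeness therefore cannot be dropped from Theorem 3 (i).

Now let the relaxations of the square be the constants given by its interval bounds. Then $-1$ minimizes the relaxation on $[-1,0]$. This node attains $\beta_k$ forever, but $-1$ does not solve (P). The condition on ties in Theorem 2 therefore cannot be dropped either.

*Example 2* Let $X=[-1,1]$, $D=[-1,0]$ and $f(x)=-\pi(x)$. The minimum $f^*=0$ is attained, but $f$ is not lower semi-continuous at $0$. The interval bounds are exact, so $\beta(Y)=\inf_Yf$ by (3), and bounding is strongly consistent in the sense of [9, Definition 8].

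Always bisect a node with the least bound, and delete all nodes disjoint from $D$. After the first bisection, the list always contains a node $[0,b]$ with $b>0$, because such a node meets $D$ and has $\beta=-1<\alpha_k$. Hence $\beta_k=-1\ne f^*$ for all $k$. Attainment of the minimum thus cannot replace lower semi-continuity in Theorem 2. This effect at the boundary of $D$ is anticipated in [9, Appendix B].

## 5 Conclusion

The convergence theorem of Wechsung and Barton has been reduced to the chain of inequalities (4). The only property of the relaxation that enters is that it lies between the interval lower bound and the function. The same proof therefore applies to any other relaxation with this property. Under the conditions of Section 3, the branch-and-bound results follow as well, with inclusion monotonicity of the interval bounds taking the place of partition monotonicity.

## A Necessity of the condition on the interval bounds

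The proof of Theorem 1 ignores any improvement of the relaxation over the interval bound. For a standard library of intrinsic functions, nothing is lost by this in the limit.

Equip $\pi$ with the bounds and relaxations of [9]. These are exact on intervals where $\pi$ is constant. On $[a,b]$ with $a\le0<b$, the interval bound is $[0,1]$ and

$$\check\pi(s)=\frac{\max\{s,0\}}{b},\qquad \hat\pi(s)=\begin{cases}1-s/a&\text{if } s<0,\\ 1&\text{if } s\ge0.\end{cases}$$

**Proposition 1** *Suppose that each intrinsic function in the factorization of $f$ is either $\pi$, equipped as above, or continuous with $\Phi(V)=\varphi(V)$. Let $X^l\subset X$ be nested intervals shrinking to $\mathbf x^*$. Then $\beta(X^l)-\underline f(X^l)\to0$. If $f$ is lower semi-continuous at $\mathbf x^*$, then $\beta(X^l)\to f(\mathbf x^*)$ if and only if* (T) *holds.*

*Proof* Let $V_k^l$ and $R_k^l=[u_k^l,o_k^l]$ be computed on $X^l$ at $\mathbf x^*$. The intervals $V_k^l$ decrease to an interval $V_k^*$ that contains $v_k(\mathbf x^*)$. It is shown by induction that $R_k^l\to V_k^*$ in the Hausdorff metric. This is clear for $k\le n$.

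Suppose that factor $k$ is given by a continuous operation $g$. The proof of Lemma 1 shows that

$$g(R_i^l\times R_j^l)\subset R_k^l\subset V_k^l=g(V_i^l\times V_j^l),$$

with the second argument omitted in case (c). The distance between the outer two sets tends to zero, by the induction hypothesis and uniform continuity of $g$ on $V_i^1\times V_j^1$.

Suppose that $v_k=\pi(v_i)$. If some $V_k^l$ is a single point, then $R_k^l=V_k^l$ from then on. Otherwise, $V_k^l=[0,1]$ and $V_i^l=[a_l,b_l]$ with $a_l\le0<b_l$ for all $l$. Write $V_i^*=[a,b]$, so that $u_i^l\to a\le0$ and $o_i^l\to b\ge0$. Since $\check\pi$ and $\hat\pi$ are nondecreasing, $u_k^l=\check\pi(u_i^l)$ and $o_k^l=\hat\pi(o_i^l)$.

- If $b>0$, then $u_k^l=\max\{u_i^l,0\}/b_l\to0$. If $b=0$, then $u_i^l\le v_i(\mathbf x^*)\le0$, so $u_k^l=0$.
- If $a<0$, then $o_k^l=1-\min\{o_i^l,0\}/a_l\to1$. If $a=0$, then $o_i^l\ge v_i(\mathbf x^*)\ge0$, so $o_k^l=1$.

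This completes the induction. For $k=m$, it gives

$$0\le\beta(X^l)-\underline f(X^l)\le u_m^l-\underline v_m^l\to0.$$

The last assertion follows because $\inf_{X^l}f\to f(\mathbf x^*)$ under lower semi-continuity. □

## B Convergence without lower semi-continuity

Let $\tilde f(\mathbf x)=\min\{f(\mathbf x),\liminf_{\mathbf y\to\mathbf x}f(\mathbf y)\}$, where the lower limit is taken within $X$.

*Remark 5* The chain (4) holds for every factorable $f$. For nested intervals that shrink to $\mathbf x^*$ and satisfy (T), it gives

$$\lim_l\underline f(X^l)=\lim_l\beta(X^l)=\lim_l\ \inf_{X^l}f\ge\tilde f(\mathbf x^*).$$

Equality holds if every $X^l$ is a neighborhood of $\mathbf x^*$ in $X$. This recovers [9, Remarks 3 and 7].

*Remark 6* By Remark 5, if lower semi-continuity is removed from Assumption 2, then Lemma 2 holds with $\tilde f(\mathbf y)$ in place of $f(\mathbf y)$. Suppose in addition that $f\ge f^*$ on all of $X$, as in [9, Assumption 6]. Then $\tilde f\ge f^*$, and the proof of Theorem 2 applies unchanged. It shows that $\beta_k\to f^*$ under bound improving selection, and that each accumulation point $\mathbf y$ considered there lies in $D$ and satisfies $\tilde f(\mathbf y)=f^*$.
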